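# IR-PRM+ with Previous-Utility Prediction: Uniform Regret Bounds and a Separation Between Update Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret matching is attractive for game solving partly because it needs no information about the scale of the payoffs. Sullins and Kash recently proved that its variant IR-PRM+, with previous-utility prediction, has bounded regret in every two-player zero-sum matrix game, under both simultaneous and alternating updates. Their bound depends on the game. It and its later explicit form grow like $1/\beta$, where $\beta$ is the smallest positive regret-vector norm, and $\beta$ can be arbitrarily small in games of fixed size and payoff range.

We determine the correct dependence on $\beta$ for both schedules. Consider the standard zero initialization, at most $k$ actions per player, and payoffs in $[-1,1]$. With alternation the dependence disappears: in every game, regret is $O(k^{11/4})$, the average duality gap is $O(k^{11/4}/T)$, and the best-current-iterate gap is $O(k^3/\sqrt T)$. With simultaneous updates, regret is $O(k^{10}\sqrt{1+\ln_+(1/\beta)})$, and the dependence on $\beta$ is optimal. Indeed, for every $T$ there is a $12\times11$ game with regret $\Omega(\sqrt T)$ and average gap $\Omega(T^{-1/2})$. The update schedule alone therefore changes the worst-case convergence rate. The key step compares the two players' regret-vector norms directly, in the regime where their product is too small to stabilize the dynamics.

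## 1 Introduction

Regret matching+ (RM+) and predictive RM+ (PRM+) underlie the leading practical solvers for zero-sum games [7, 9]. Started from a zero regret vector, they have no step size, and rescaling the payoffs does not change their play. Zhang et al. [2] introduced IR-PRM+, which keeps these properties and makes the Euclidean norm $\rho_t$ of the regret vector nondecreasing. They proved constant regret with extra-gradient prediction. Sullins and Kash [1] proved it with the cheaper previous-utility prediction, for simultaneous and alternating updates.

In these results, "constant" means independent of the horizon $T$ once the game $A$ is fixed. Let $k$ bound the number of actions, let $\alpha=\max_{a,b}|A_{ab}|$, and let $\beta$ be the smallest positive value taken by either player's norm. The argument of [1] shows that the dynamics stabilize when the product $\rho^X_t\rho^Y_t$ reaches order $k^2\|A\|_2^2$. Until then, it allows one norm to grow to order $k^2\|A\|_2^2/\beta$. The explicit bound of Li and Huang [4] has the same order for small $\beta$. But $\beta$ is tiny whenever one player is almost, but not exactly, indifferent in the first round. These bounds therefore leave open whether the worst-case rate over games of a given size beats the classical $T^{-1/2}$.

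We settle this question for both schedules. Under zero initialization, the regret bounds are as follows, up to absolute constants.

| Schedule | Previous bound, small $\beta$ [1, 4] | This paper |
|---|---|---|
| Simultaneous | $k^2\lVert A\rVert_2^2/\beta$ | $k^{10}\alpha\sqrt{1+\ln_+(\alpha/\beta)}$, tight in $\beta$ (Theorems 1 and 2) |
| Alternating | $k^2\lVert A\rVert_2^2/\beta$ | $k^{11/4}\alpha$ (Theorem 3) |

Both upper bounds extend to every nonnegative initialization and give explicit average-iterate and best-iterate rates. The algorithm is unchanged. On $12\times11$ games with payoffs in $[-1,1]$, the worst-case average gap is $\Theta(T^{-1/2})$ with simultaneous updates and $O(T^{-1})$ with alternation.

The obstacle is a run in which one norm is large and the other is tiny. The player with the tiny norm can move erratically. Its opponent then makes large prediction errors, and the large norm keeps growing. A threshold on the product cannot exclude this.

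Our main observation concerns the correlation between a learner's utility change and its own movement. Growth of a learner's norm forces a large correlation with its *next* move. In contrast, a learner with a small norm cannot have a large negative correlation with its *previous* move, whatever utilities it sees. Under alternation, the first correlation for one player is exactly the negative of the second for the other. Schematically, if $X$ has the larger norm, this gives
$$
\rho^X\le \operatorname{poly}(k)\Bigl(\alpha+\sqrt{\rho^X\rho^Y}\Bigr),
$$
so the two norms cannot drift far apart.

Under simultaneous updates the two correlations are misaligned by one round. The discrepancy comes from actions leaving the support. We show that it costs a factor $\sqrt{\ln(\alpha/\beta)}$, and we construct games in which this cost is paid.

## 2 Related Work

Fast rates in self-play usually come from the RVU property of Syrgkanis et al. [11]. Farina et al. [8] showed that the instability of RM+ and PRM+ can prevent such rates, and restored them with stabilized variants that have a parameter to tune. Zhang et al. [2] obtained an RVU-type bound without such a parameter. Sullins and Kash [1] supplied the bound on the post-update displacement that previous-utility prediction requires. We use a version of their argument for the rounds in which both norms are large.

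Nguyen et al. [3] independently analyzed alternating IR-PRM+ and proved convergence to a single equilibrium. The constants in their alternating RVU inequality also come from the first nonzero regret vector. They separate the two schedules for a different learner, half-prediction RM+, in terms of last-iterate convergence. Li and Huang [4, 5] gave explicit norm bounds in terms of the first positive norms, together with conditional linear last-iterate rates. Tsuchiya et al. [6] obtained scale-invariant regret that is linear in the payoff range, up to logarithmic factors, with different learning dynamics. Their dependence on the number of actions is better than ours. Our question is what IR-PRM+ itself guarantees.

Several of our tools have precedents. Burch et al. [10] analyzed alternating RM+ by showing that an update does not lower the payoff against the utility just observed, and [1, 3] bound the corresponding quantity for IR-PRM+. The reflected point in Lemma 1 resembles that of Malitsky's method [12]. Tracking the size of a step through monotonicity of the game operator is familiar from last-iterate analyses such as [13]. Lemma 5 is a discrete analogue of the Gagliardo–Nirenberg inequality $\|f'\|_4^2\le C\|f\|_\infty\|f''\|_2$. All estimates we use are proved below.

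## 3 Preliminaries and IR-PRM+

Let $A\in\mathbb R^{k^X\times k^Y}$ be nonzero, with $k=\max\{k^X,k^Y\}$ and $\alpha=\max_{a,b}|A_{ab}|$. The row player $X$ maximizes $x^\top Ay$ and the column player $Y$ minimizes it. For played profiles $(x_t,y_t)$, define
$$
\operatorname{Reg}_X(T)=\max_x\sum_{t\le T}(x-x_t)^\top Ay_t,\qquad
\operatorname{Reg}_Y(T)=\max_y\sum_{t\le T}x_t^\top A(y_t-y),
$$
and $\operatorname{Gap}(x,y)=\max_{x'}x'^\top Ay-\min_{y'}x^\top Ay'$. The uniform averages satisfy
$$
T\operatorname{Gap}(\bar x_T,\bar y_T)=\operatorname{Reg}_X(T)+\operatorname{Reg}_Y(T)\ge0.
$$

A generic IR-PRM+ learner with at most $k$ actions stores a vector $\tilde r_t\ge0$ with Euclidean norm $\rho_t=\|\tilde r_t\|$. Its prediction is $m_1=0$, and $m_t=u_{t-1}$ afterwards. It forms
$$
r_t=\tilde r_t+m_t-\gamma_t\mathbf 1,\qquad p_t=[r_t]_+,\qquad s_t=\|p_t\|_1,
$$
where $\gamma_t$ is the unique scalar with $\|p_t\|=\rho_t$. It plays $x_t=p_t/s_t$, observes $u_t$, and updates
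$$
g_t=u_t-m_t-\langle u_t-m_t,x_t\rangle\mathbf 1,\qquad \tilde r_{t+1}=[r_t+g_t]_+ .
$$
If $\rho_t=0$, it instead sets $m_t=r_t=0$ and $\gamma_t=0$, plays a fixed default strategy, and applies the same update. The *standard initialization* is $\tilde r_1=0$ with the uniform default strategy.

Under both schedules, the row learner plays $x_t$ and observes $Ay_t$ in its round $t$. The column learner observes $-A^\top x_t$ in its round $t$. Its strategy in that round is $y_t$ under *simultaneous* updates and $y_{t-1}$ under *alternating* updates. These are the schedules of [1].

Write $\rho_0=\max\{\rho^X_1,\rho^Y_1\}$. Let $\beta$ be the smallest positive value among all $\rho^X_t$ and $\rho^Y_t$, with $\beta=\alpha$ if there is none.

**Asymptotic notation.** The symbols $\lesssim$, $O$, $\Omega$, $\Theta$, $C$ and $c$ involve only absolute constants. We write $\ln_+=\max\{\ln,0\}$ and read $0/0$ as $0$.

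## 4 Starting from the IR-PRM+ Update

We measure displacements on the regret vectors rather than on the strategies:
$$
v_t=p_t-\tilde r_t,\qquad e_t=\tilde r_{t+1}-p_t,\qquad d_t=v_t+e_t .
$$
Thus $v_t$ is the prediction displacement, with $v_1=0$, and $e_t$ is the post-update displacement. The amounts clipped in the two steps are
$$
b_t=p_t-r_t\ge0,\qquad c_t=\tilde r_{t+1}-(r_t+g_t)\ge0 .
$$
They satisfy $\langle b_t,p_t\rangle=\langle c_t,\tilde r_{t+1}\rangle=0$. Finally, set
$$
N_t=\rho_{t+1}^2-\rho_t^2,\qquad \delta_t=\frac{\|v_t\|^2}{2s_t},\qquad H_t=\frac{\|v_t\|^2+N_t}{\rho_{t+1}} .
$$
The following facts are essentially contained in [1, 2].

**Fact 1 (One-step relations).** *For every $t\ge1$,*
$$
g_t=e_t+b_t-c_t,\qquad N_t=\|e_t\|^2+2\langle c_t,p_t\rangle\le\|g_t\|^2, \tag{1}
$$
$$
u_t-\langle u_t,x_t\rangle\mathbf 1=d_t-c_t-\delta_t\mathbf 1,\qquad \delta_t=\langle m_t,x_t\rangle-\gamma_t\in[0,\rho_t], \tag{2}
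$$
$$
s_{t+1}\|x_{t+1}-x_t\|_1\le2\sqrt k\,(\|v_{t+1}\|+\|e_t\|). \tag{3}
$$
*If all utilities have entries in $[-\alpha,\alpha]$, then*
$$
N_t\le16k\alpha^2,\qquad \|v_t\|_\infty\le2\alpha. \tag{4}
$$

*Proof.* The first identity restates the definitions. Since $\langle g_t,p_t\rangle=0$, it gives $\langle e_t,p_t\rangle=\langle c_t,p_t\rangle$, and hence the formula for $N_t$. The upper bound follows from $0\le\tilde r_{t+1}\le[p_t+g_t]_+$.

Norm preservation gives $\langle r_t-\tilde r_t,p_t\rangle=\langle v_t,p_t\rangle=\frac12\|v_t\|^2\le\rho_t^2$. Dividing by $s_t\ge\rho_t$ gives the second part of (2). The first part then follows from $d_t-c_t=r_t+g_t-\tilde r_t$.

For (3), use $s_{t+1}(x_{t+1}-x_t)=p_{t+1}-p_t+(s_t-s_{t+1})x_t$. For (4), note that $\|g_t\|_\infty\le4\alpha$ and that $\gamma_t$ lies between the smallest and largest entries of $m_t$. ∎

In particular, $\rho_t$ is nondecreasing and
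$$
\rho_{t+1}-\rho_t\le N_t/\rho_{t+1}\le2(\rho_{t+1}-\rho_t). \tag{5}
$$

## 5 Single-Learner Reflection and Correlation Bounds

The results of this section hold for an arbitrary utility sequence. We first show that previous-utility prediction repeats the last displacement of the stored vector, up to a nonnegative shift and clipping.

**Lemma 1 (Reflection form).** *For every $t$ there are $\sigma_t\ge0$ and $\nu_t\ge0$ such that*
$$
p_{t+1}=[2\tilde r_{t+1}-\tilde r_t-\sigma_t\mathbf 1]_+,\qquad v_{t+1}=d_t-\sigma_t\mathbf 1+\nu_t, \tag{6}
$$
*and $\langle\nu_t,p_{t+1}\rangle=\langle c_t,p_{t+1}\rangle=0$. If $\rho_{t+1}>0$, then $b_{t+1}=c_t+\nu_t$. Moreover,*
$$
\langle u_t,x_{t+1}-x_t\rangle=\sigma_t+\delta_{t+1}-\delta_t, \tag{7}
$$
$$
\max_av_{t+1,a}=\max_ad_{t,a}-\sigma_t\ge0,\qquad\|\nu_t\|_\infty\le2\|d_t\|, \tag{8}
$$
$$
\frac{\|v_{t+1}\|^2}{2\sqrt k\,\rho_{t+1}}\le\sigma_t\le3H_t. \tag{9}
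$$

*Proof.* If $\rho_{t+1}=0$, take $\sigma_t=0$ and $\nu_t=0$. Otherwise set $\sigma_t=\gamma_{t+1}+\delta_t-\langle u_t,x_t\rangle$ and $\nu_t=b_{t+1}-c_t$. Then (2) gives (7) and
$$
r_{t+1}=\tilde r_{t+1}+d_t-c_t-\sigma_t\mathbf 1,
$$
which is equivalent to the second identity in (6). Take the inner product of that identity with $\tilde r_{t+1}$. Since $2\langle\tilde r_{t+1},d_t\rangle=N_t+\|d_t\|^2$ and $2\langle\tilde r_{t+1},v_{t+1}\rangle=-\|v_{t+1}\|^2$, we obtain
$$
2\sigma_t\|\tilde r_{t+1}\|_1=N_t+\|d_t\|^2+\|v_{t+1}\|^2+2\langle\nu_t,\tilde r_{t+1}\rangle. \tag{10}
$$
The last inner product equals $\langle b_{t+1},\tilde r_{t+1}\rangle\ge0$. This proves the lower bound in (9), and in particular $\sigma_t\ge0$.

If $c_{t,a}>0$, then $\tilde r_{t+1,a}=0$, so coordinate $a$ of $2\tilde r_{t+1}-\tilde r_t-\sigma_t\mathbf 1$ is already nonpositive. Subtracting $c_t$ therefore does not change the positive part of this vector. This proves the first identity in (6) and $\langle c_t,p_{t+1}\rangle=0$. It also shows that $\nu_t$ is the amount clipped in that identity. Hence $0\le\nu_t\le[\sigma_t\mathbf 1-d_t]_+$ and $\langle\nu_t,p_{t+1}\rangle=0$.

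If $\sigma_t>\max_ad_{t,a}$, then $\|p_{t+1}\|<\|\tilde r_{t+1}\|$, which is impossible. As $v_{t+1}=\max\{d_t-\sigma_t\mathbf 1,-\tilde r_{t+1}\}$ coordinatewise, (8) follows.

Finally, the inner product of the second identity in (6) with $p_{t+1}=\tilde r_{t+1}+v_{t+1}$ gives
$$
\sigma_ts_{t+1}=\tfrac12N_t+\|d_t\|^2-\tfrac12\|v_{t+1}-d_t\|^2. \tag{11}
$$
Since $\|d_t\|^2\le2\|v_t\|^2+2N_t$, this proves the upper bound in (9). ∎

We may think of $v_t$ as a velocity. After the right rescaling, its length can increase only when the regret-vector norm does.

**Lemma 2 (Speed bound).** *Let $E_t=s_t\|v_t\|$. Then*
$$
E_{t+1}^2+2s_{t+1}^2\langle\nu_t,\tilde r_{t+1}\rangle\le\bigl(E_t+3\rho_{t+1}\sqrt{kN_t}\bigr)^2 .
$$

*Proof.* We may assume $\rho_{t+1}>0$. Put $\vartheta=\|\tilde r_{t+1}\|_1/s_{t+1}$. Equations (10) and (11) give
$$
\|v_{t+1}\|^2+2\langle\nu_t,\tilde r_{t+1}\rangle\le(2\vartheta-1)\|d_t\|^2+(\vartheta-1)N_t\le\vartheta^2\bigl(\|d_t\|^2+\tfrac14N_t\bigr).
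$$
After multiplication by $s_{t+1}^2$, the square root of the right side is at most $\|\tilde r_{t+1}\|_1(\|v_t\|+\frac32\sqrt{N_t})$. For the first term use $\|\tilde r_{t+1}\|_1\le s_t+\sqrt{kN_t}$ and $\|v_t\|\le\sqrt2\rho_{t+1}$. For the second use $\|\tilde r_{t+1}\|_1\le\sqrt k\rho_{t+1}$. ∎

For $t\ge2$, define the *forward* and *backward correlations*
$$
F_t=\langle u_t-u_{t-1},x_{t+1}-x_t\rangle,\qquad B_t=\langle u_t-u_{t-1},x_{t-1}-x_t\rangle .
$$

**Lemma 3 (Forward correlation bound).** *If $t\ge2$ and $\rho_t>0$, then*
$$
N_t+\|v_{t+1}\|^2-\|v_t\|^2\le2s_{t+1}F_t+2\sigma_t\|v_{t+1}\|_1 .
$$

*Proof.* By (1) and $\langle c_t,p_{t+1}\rangle=0$,
$$
s_{t+1}F_t=\langle g_t,p_{t+1}-p_t\rangle=\langle e_t,e_t+v_{t+1}\rangle+\langle b_t,p_{t+1}\rangle+\langle c_t,p_t\rangle\ge\tfrac12N_t+\langle e_t,v_{t+1}\rangle .
$$
By (6), $e_t=v_{t+1}-v_t+\sigma_t\mathbf 1-\nu_t$. Also $-\langle\nu_t,v_{t+1}\rangle=\langle\nu_t,\tilde r_{t+1}\rangle\ge0$. Hence
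$$
\langle e_t,v_{t+1}\rangle\ge\tfrac12\bigl(\|v_{t+1}\|^2-\|v_t\|^2\bigr)-\sigma_t\|v_{t+1}\|_1 .\qquad∎
$$

**Lemma 4 (Backward correlation bound).** *For every $T$,*
$$
\sum_{t=2}^T[B_t]_+\le26k\Bigl(\rho_{T+1}\sum_{t\le T}H_t\Bigr)^{1/2}.
$$

*Proof.* Let $W_t=\sqrt{N_t}\,(\|v_t\|+\sqrt{N_t})/\rho_{t+1}$. By (5) and Cauchy–Schwarz, $\rho_{t+1}-\rho_t\le W_t$ and $\sum_{t\le T}W_t\le2(\rho_{T+1}\sum_{t\le T}H_t)^{1/2}$.

If $\rho_t>0$, then (1) and $b_{t+1}=c_t+\nu_t$ give
$$
\begin{aligned}
s_tB_{t+1}&=\langle g_{t+1},p_t-p_{t+1}\rangle\\
&\le\|e_{t+1}\|(\|e_t\|+\|v_{t+1}\|)+\langle c_t+\nu_t,p_t\rangle+\langle c_{t+1},p_{t+1}\rangle\\
&\le\rho_{t+2}(W_t+W_{t+1})+\langle\nu_t,p_t\rangle .
\end{aligned}
$$
The last expression therefore bounds $\rho_t[B_{t+1}]_+$, and it does so trivially when $\rho_t=0$.

By (2), we also have
$$
B_{t+1}=\langle u_{t+1},x_t-x_{t+1}\rangle+\langle u_t,x_{t+1}-x_t\rangle\le2\rho_{t+2}.
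$$
Split $[B_{t+1}]_+$ with weights $\rho_t/\rho_{t+2}$ and $1-\rho_t/\rho_{t+2}$, and use one bound on each part. This gives
$$
[B_{t+1}]_+\le3(W_t+W_{t+1})+\langle\nu_t,p_t\rangle/\rho_{t+1}. \tag{12}
$$

Since $E_t\le\sqrt k\rho_{t+1}\|v_t\|$, Lemma 2 implies
$$
2\rho_{t+1}^2\langle\nu_t,\tilde r_{t+1}\rangle\le E_t^2-E_{t+1}^2+9k\rho_{t+1}^3W_t .
$$
By (8), $|\langle\nu_t,e_t\rangle|\le2\sqrt k\rho_{t+1}W_t$. As $p_t=\tilde r_{t+1}-e_t$, we conclude that
$$
\frac{\langle\nu_t,p_t\rangle}{\rho_{t+1}}\le\frac{E_t^2}{2\rho_t^3}-\frac{E_{t+1}^2}{2\rho_{t+1}^3}+7kW_t .
$$
Since $E_1=0$, summing (12) over $t<T$ gives at most $13k\sum_{t\le T}W_t$. ∎

The last estimate is needed only for simultaneous updates.

**Lemma 5 (Shift bound).** *For every $T$,*
$$
\sum_{t\le T}\frac{\sigma_t^2}{\rho_{t+1}^2}\lesssim k^4\sum_{t\le T}\frac{N_t}{\rho_{t+1}^2}.
$$

*Proof.* Put $\hat\sigma_t=\sigma_t/\rho_{t+1}$, $\varepsilon_t=\sqrt{N_t}/\rho_{t+1}\le1$, $\hat E_t=E_t/\rho_t^2$, and $M_t=\max_av_{t,a}/\rho_t\in[0,\hat E_t]$. By (8), Lemma 2 and (9),
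$$
\hat\sigma_t\le M_t-M_{t+1}+\varepsilon_t,\qquad\hat E_{t+1}\le\hat E_t+3\sqrt k\,\varepsilon_t,\qquad\hat E_{t+1}^2\le2k^{3/2}\hat\sigma_t .
$$
The middle inequality gives $M_t(\hat E_{t+1}^2-\hat E_t^2)\le6\sqrt k\,\varepsilon_t\hat E_{t+1}^2$, because the left side is positive only when $M_t\le\hat E_t\le\hat E_{t+1}$. Hence
$$
\frac{\hat E_{t+1}^4}{2k^{3/2}}\le\hat\sigma_t\hat E_{t+1}^2\le M_t\hat E_t^2-M_{t+1}\hat E_{t+1}^2+7\sqrt k\,\varepsilon_t\hat E_{t+1}^2 .
$$
Summation and Cauchy–Schwarz give $\sum_{t\le T}\hat E_{t+1}^4\le196k^4\sum_{t\le T}\varepsilon_t^2$. The claim follows because (9) gives $\hat\sigma_t\le3(\hat E_t^2+\varepsilon_t^2)$. ∎

## 6 Two-Player Analysis

Fix a horizon $T$ and let $R=\max\{\rho^X_{T+1},\rho^Y_{T+1}\}$. Both lemmas in this section hold under either schedule. The first reduces all of our guarantees to a bound on $R$.

**Lemma 6 (Consequences of a norm bound).** *Both players' regrets at time $T$ are at most $R$, and*
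$$
\sum_{t\le T}(\delta^X_t+\delta^Y_t)\le2R,\qquad\sum_{t\le T}(H^X_t+H^Y_t)\le8\sqrt k\,R, \tag{13}
$$
$$
\sum_{t\le T}\operatorname{Gap}(x_t,y_t)^2\le32\sqrt k\,R^2. \tag{14}
$$

*Proof.* Summing (2) shows that a learner's regret on its own rounds is at most $\rho_{T+1}-\sum_{t\le T}\delta_t$. Under alternation, $\operatorname{Reg}_Y(T)$ equals the column learner's own regret minus $\sum_{t\le T}\langle u^Y_t,y_t-y_{t-1}\rangle$. This sum is nonnegative by (7) and $\delta_1=0$, so the same upper bound holds.

The two regrets have a nonnegative sum, which gives the first part of (13). The second follows from $H_t\le2\sqrt k\,\delta_t+2(\rho_{t+1}-\rho_t)$.

By (2) and (7), both $\langle u_t,x_t\rangle$ and $\langle u_t,x_{t+1}\rangle$ are at least $\max_au_{t,a}-\|d_t\|$. Under either schedule, therefore, $\operatorname{Gap}(x_t,y_t)\le\|d^X_t\|+\|d^Y_t\|$. Since $\|d_t\|^2\le2RH_t$, (14) follows. ∎

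From now on assume $R>0$. Unprimed symbols refer to a learner with $\rho_{T+1}=R$, and primed symbols refer to its opponent, each in its own round count. Let $t_0$ be the first $t\ge2$ with $\rho_t>0$. For a level $L>0$, the rounds in which the opponent's norm is still small form the interval
$$
\mathcal T=\{t:\ t_0\le t\le T-1,\ \rho'_{t+2}\le L\}.
$$

**Lemma 7 (Reduction to small opponent norm).** *For every $L>0$,*
$$
R^2\le\rho_0^2+2\sum_{t\in\mathcal T}s_{t+1}F_t+C\Bigl(k\alpha^2+k^{3/2}\alpha R+\frac{k^2\alpha^2R}{L}\Bigr).
$$

*Proof.* We have $R^2=\rho_1^2+\sum_{t\le T}N_t$, with $N_t=0$ for $t<t_0-1$. Summing Lemma 3 over $\mathcal T$ and using (4), (9) and (13) gives
$$
\sum_{t\in\mathcal T}N_t\le4k\alpha^2+2\sum_{t\in\mathcal T}s_{t+1}F_t+96k^{3/2}\alpha R .
$$

Next suppose $t_0\le t\le T-1$ and $\rho'_t>L$. The change $u_t-u_{t-1}$ is caused by the opponent's move $x'_j-x'_{j-1}$. Here $j=t+1$ if the unprimed learner is the alternating row player, and $j=t$ otherwise. By (1), (3) and (5),
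$$
N_t\le4k\alpha^2\|x'_j-x'_{j-1}\|_1^2\le32k^2\alpha^2\,\frac{\|v'_j\|^2+N'_{j-1}}{(s'_j)^2}\le\frac{64k^2\alpha^2}{L}\bigl(\delta'_j+\rho'_j-\rho'_{j-1}\bigr).
$$
By (13), these rounds contribute at most $192k^2\alpha^2R/L$.

The remaining rounds are $t_0-1$, $T$, and at most two rounds with $\rho'_t\le L<\rho'_{t+2}$. Each contributes at most $16k\alpha^2$. ∎

## 7 Simultaneous Updates

**Theorem 1 (Regret with simultaneous updates).** *In every finite two-player zero-sum matrix game, from any nonnegative initial regret vectors, simultaneous IR-PRM+ with previous-utility prediction keeps both regret-vector norms and both external regrets at most*
$$
R_{\rm sim}=2\rho_0+Ck^{10}\alpha\sqrt{1+\ln_+(\alpha/\beta)}
$$
*at all times. Consequently,*
$$
\operatorname{Gap}(\bar x_T,\bar y_T)\le\frac{2R_{\rm sim}}T,\qquad\min_{t\le T}\operatorname{Gap}(x_t,y_t)\le\frac{6k^{1/4}R_{\rm sim}}{\sqrt T}.
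$$

**Proof idea.** The zero-sum structure gives $F_t=\langle g'_{t+1},x'_{t-1}-x'_t\rangle$. On unclipped actions, $g'_{t+1}$ equals $e'_{t+1}$, which is small because the opponent's norm is small. This leaves the actions that have just been driven to zero. If such an action arrives slowly, Lemma 5 charges it to the growth of $\ln\rho'_t$. If it arrives quickly, its probability was much larger many rounds earlier. Comparing the two distant rounds then shows that its contribution can be absorbed. The complete proof is in Appendix A.

The dependence on $\beta$ cannot be improved.

**Theorem 2 (Lower bound).** *For every $T\ge3$ there is a $12\times11$ game with $\alpha=1$ on which simultaneous IR-PRM+ with previous-utility prediction and the standard initialization satisfies*
$$
\operatorname{Reg}_X(T)\ge c\sqrt T,\qquad\operatorname{Gap}(\bar x_T,\bar y_T)\ge\frac c{\sqrt T},\qquad\ln(1/\beta)=\Theta(T).
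$$

**Proof idea.** The column player has a tiny norm and cycles through four pairs of actions. In each round, the pair it plays and the pair it will play next are both almost best responses. It can therefore switch pairs with almost no norm growth, while the row player mispredicts by a constant in every round. Exponentially small perturbations break the ties in the required order, and Brouwer's theorem supplies consistent perturbations. The complete proof is in Appendix B.

By (4) and Lemma 6, regret is always $O(\alpha\sqrt{kT})$ under the standard initialization. Theorem 2 thus identifies the exact worst-case order in $T$ for games of this size. Its game depends on $T$, as it must by [1], and its $\beta$ is exponentially small, as it must be by Theorem 1.

## 8 Alternating Updates

Alternation aligns one player's forward correlation with the other's backward correlation. This removes $\beta$ from the bound.

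**Theorem 3 (Uniform constant regret with alternation).** *In every finite two-player zero-sum matrix game, from any nonnegative initial regret vectors, alternating IR-PRM+ with previous-utility prediction keeps both regret-vector norms and both external regrets at most*
$$
R_{\rm alt}=2\rho_0+Ck^{11/4}\alpha
$$
*at all times. In particular, under zero initialization,*
$$
\operatorname{Gap}(\bar x_T,\bar y_T)\lesssim\frac{k^{11/4}\alpha}{T},\qquad\sum_{t=1}^\infty\operatorname{Gap}(x_t,y_t)^2\lesssim k^6\alpha^2,\qquad\min_{t\le T}\operatorname{Gap}(x_t,y_t)\lesssim\frac{k^3\alpha}{\sqrt T}.
$$

*Proof.* The column learner plays $y_{t-1}$ in its round $t$. Therefore
$$
F^X_t=(x_{t+1}-x_t)^\top A(y_t-y_{t-1})=B^Y_{t+1},
$$
$$
F^Y_t=-(x_t-x_{t-1})^\top A(y_t-y_{t-1})=B^X_t .
$$
If $\mathcal T$ is nonempty, apply Lemma 4 to the primed learner with horizon $1+\max\mathcal T\le T$. Its terminal norm is then at most $L$. With $s_{t+1}\le\sqrt kR$ and (13), we get
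$$
\sum_{t\in\mathcal T}s_{t+1}F_t\le\sqrt kR\cdot26k\bigl(8\sqrt k\,LR\bigr)^{1/2}\lesssim k^{7/4}R\sqrt{LR}.
$$
Take $L=cR/k^{7/2}$, with $c$ small enough that this sum is at most $R^2/8$. Lemma 7 gives
$$
R^2\le\rho_0^2+\tfrac14R^2+C\bigl(k^{3/2}\alpha R+k^{11/2}\alpha^2\bigr).
$$
By the arithmetic–geometric mean inequality, $R^2\le2\rho_0^2+O(k^{11/2}\alpha^2)$. Lemma 6 gives the remaining statements. ∎

## 9 Conclusion and Future Work

The constant-regret guarantee for IR-PRM+ holds uniformly over games under alternating updates. Under simultaneous updates it carries an unavoidable factor $\sqrt{\ln(\alpha/\beta)}$, in place of the earlier factor $1/\beta$. This gives a worst-case reason to prefer alternation, the schedule generally used in practice.

We have not optimized the powers of $k$, and their correct values remain open. Our results also cover only matrix games. In counterfactual regret minimization a local utility depends on many learners, so a uniform bound there would need a replacement for the exact identity behind Theorem 3.

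## Appendix A Proof of Theorem 1

We use the notation of Lemma 7. Fix an integer $n\ge2$ and define
$$
I_t=\{t-n,\dots,t+1\},\qquad\Lambda=1+\sum_{t\le T}\Bigl(\frac{N_t}{\rho_{t+1}^2}+\frac{N'_t}{(\rho'_{t+1})^2}\Bigr).
$$
We have $N_t/\rho_{t+1}^2\le2\ln(\rho_{t+1}/\rho_t)$ when $\rho_t>0$, and each learner leaves norm zero at most once. Hence
$$
\Lambda\le3+4\ln(R/\beta). \tag{A.1}
$$

### A.1 Irregular rounds

If $\rho'_t=0$, then $x'_t=x'_{t-1}$ and $F_t=0$, so we discard such rounds. Call a remaining round $t\in\mathcal T$ *regular* if $t>n$, $\rho_{t+2}\le2\rho_{t-n}$ and $\rho'_{t+2}\le2\rho'_{t-n}$. On the window $I_t$ of a regular round, both norms are positive and vary by a factor of at most two.

If a learner's norm more than doubles over the window, then $\sum_{j\in I_t}N_j/\rho_{j+1}^2\ge3/4$ for that learner. So there are $O(n\Lambda)$ irregular rounds. By (3) and (4), each has $s_{t+1}F_t\lesssim k\alpha^2$. Thus
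$$
\sum_{t\text{ irregular}}s_{t+1}F_t\lesssim nk\alpha^2\Lambda. \tag{A.2}
$$

### A.2 Decomposing a regular round

For regular $t$, the zero-sum structure gives
$$
F_t=\langle u'_{t+1}-u'_t,x'_{t-1}-x'_t\rangle=\langle g'_{t+1},x'_{t-1}-x'_t\rangle .
$$
For an opponent action $a$, define
$$
J_t=\sum_{j\in I_t}(\|e'_j\|+\sigma'_j),\qquad\kappa_{t,a}=\max\{p'_{t-1,a},p'_{t,a}\}.
$$
Then $|x'_{t-1,a}-x'_{t,a}|\le\kappa_{t,a}/\rho'_{t-1}$.

Call $a$ *slow* at $t$ if $\kappa_{t,a}\le10J_t$. Say that $a$ *lands* at $t$ if it is not slow and $b'_{t+1,a}+c'_{t+1,a}>0$. Applying (1) to the actions that are not slow gives $F_t\le F^{(1)}_t+F^{(2)}_t+F^{(3)}_t$, where
$$
F^{(1)}_t=\|e'_{t+1}\|\,\|x'_t-x'_{t-1}\|_1,\qquad F^{(2)}_t=\frac{10k\|g'_{t+1}\|_\infty J_t}{\rho'_{t-1}},
$$
$$
F^{(3)}_t=\sum_{a\text{ lands at }t}(b'_{t+1,a}+c'_{t+1,a})\frac{\kappa_{t,a}}{\rho'_{t-1}} .
$$
Sums over $t$ in (A.3)–(A.7) range over regular rounds.

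By (3) and regularity,
$$
F^{(1)}_t\lesssim\sqrt k\,\bigl(N'_{t+1}/\rho'_{t+2}\bigr)^{1/2}\bigl(H'_t+H'_{t-1}\bigr)^{1/2}.
$$
Cauchy–Schwarz, (5), (13) and $\rho'_{t+2}\le L$ now give
$$
\sum_ts_{t+1}F^{(1)}_t\lesssim k^{5/4}R\sqrt{LR}. \tag{A.3}
$$

Next, $\|g'_{t+1}\|_\infty\le2\alpha\|x_{t+1}-x_t\|_1$. Hence (3) and (13) give
$$
\sum_t\bigl(s_{t+1}\|g'_{t+1}\|_\infty\bigr)^2\lesssim k^{3/2}\alpha^2R^2 .
$$
Each window has $n+2$ rounds, and each round lies in at most $n+2$ windows. Regularity and Lemma 5 therefore give $\sum_t(J_t/\rho'_{t-1})^2\lesssim n^2k^4\Lambda$. By Cauchy–Schwarz,
$$
\sum_ts_{t+1}F^{(2)}_t\lesssim nk^{15/4}\alpha R\sqrt\Lambda. \tag{A.4}
$$

### A.3 A landing follows a long descent

Suppose $a$ lands at $t$. Write $\kappa=\kappa_{t,a}>10J_t$ and
$$
D_j=p'_{j+1,a}-p'_{j,a}=v'_{j+1,a}+e'_{j,a}.
$$
By (6), $v'_{l+1,a}\ge v'_{l,a}-\|e'_l\|-\sigma'_l$ for every $l$. Hence $D_j\le D_i+2J_t$ whenever $t-n\le j\le i\le t$.

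Clipping in round $t+1$ means that $p'_{t+1,a}=0$ or $\tilde r'_{t+2,a}=0$. In both cases $p'_{t+1,a}\le J_t$. So some $i\in\{t-1,t\}$ has $D_i\le-(\kappa-J_t)/2$. It follows that $D_j\le-\kappa/4$ for $t-n\le j\le t-1$, and thus
$$
p'_{j,a}\ge(t-j)\kappa/4\qquad(t-n\le j\le t-1).
$$

This has two consequences. First, taking $j=t-n$ gives $\kappa/\rho'_{t-1}\le4\sqrt k\,x'_{t-n,a}/n$. Therefore
$$
F^{(3)}_t\le\frac{4\sqrt k}n\bigl\langle c'_t+\nu'_t+c'_{t+1},\,x'_{t-n}\bigr\rangle. \tag{A.5}
$$

Second, for $t-n\le j\le t-1$ we have $p'_{j,a}>J_t\ge\|e'_j\|$, so $b'_{j,a}=c'_{j,a}=0$. Two landing rounds of the same action therefore differ by $1$ or by at least $n+2$. As a result, every round lies in at most $2k$ windows $I_t$ of rounds $t$ at which some action lands.

### A.4 Comparing distant rounds

Let $t$ be regular and put $\mathcal H_t=\sum_{j\in I_t}(H_j+H'_j)$. For either learner and all $i,j\in I_t$, regularity, (1) and (3) give
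$$
\|d_j\|\lesssim\sqrt{\rho_t\mathcal H_t},\qquad\|x_i-x_j\|_1\lesssim\sqrt{kn\mathcal H_t/\rho_t},\qquad\langle c_j,x_j\rangle\le\mathcal H_t. \tag{A.6}
$$
By (2),
$$
\langle u_i-u_j,x_i-x_j\rangle=\langle d_i-d_j,x_i-x_j\rangle-\langle c_i,x_i\rangle-\langle c_j,x_j\rangle+\langle c_i,x_j\rangle+\langle c_j,x_i\rangle .
$$
The left sides for the two learners add to zero, because the game is zero-sum and the updates are simultaneous. The last two terms on the right are nonnegative. So (A.6) gives $\langle c'_i,x'_j\rangle\lesssim\sqrt{kn}\,\mathcal H_t$ for all $i,j\in I_t$.

By Lemma 1 and (A.6), we also have
$$
\langle\nu'_t,x'_{t-n}\rangle=\langle\nu'_t,x'_{t-n}-x'_{t+1}\rangle\le2\|d'_t\|\,\|x'_{t-n}-x'_{t+1}\|_1\lesssim\sqrt{kn}\,\mathcal H_t .
$$
Thus (A.5) yields $F^{(3)}_t\lesssim k\mathcal H_t/\sqrt n$. Only rounds with a landing contribute, so the overlap bound and (13) give
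$$
\sum_ts_{t+1}F^{(3)}_t\lesssim\sqrt kR\cdot\frac k{\sqrt n}\cdot k\cdot\sqrt kR=\frac{k^3R^2}{\sqrt n}. \tag{A.7}
$$

### A.5 Closing the bound

Insert (A.2), (A.3), (A.4) and (A.7) into Lemma 7, with $L=cR/k^{5/2}$ and $n=\lceil k^6/c\rceil$. For a small enough constant $c$, the arithmetic–geometric mean inequality gives
$$
R^2\le\rho_0^2+\tfrac14R^2+Ck^{39/2}\alpha^2\Lambda .
$$
Now use (A.1) together with
$$
\ln(R/\beta)\le\frac R{k^{10}\alpha}+10\ln k+\ln_+(\alpha/\beta).
$$
The term linear in $R$ is at most $\frac14R^2+O(k^{20}\alpha^2)$. We obtain
$$
R^2\le2\rho_0^2+O\bigl(k^{20}\alpha^2(1+\ln_+(\alpha/\beta))\bigr).
$$
Lemma 6 gives the regret and gap bounds. ∎

## Appendix B Proof of Theorem 2

We fix a large absolute constant $\mu\ge280$, and then take $\eta=C_0^{-T}$ for a sufficiently large absolute constant $C_0$. Every smallness requirement on $\eta$ below has the form $\eta\le C^{-T}$. The standard initialization is scale invariant, so it suffices to construct a game with $\alpha=\Theta(1)$.

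### B.1 The game

Let $\theta=1/(2\mu^2-\mu^{-2})$. In the ten-dimensional space $\mathbf 1^\perp\subset\mathbb R^{11}$, choose vectors $h_i,\phi_i$, with indices modulo $4$, and $\omega,\omega'$. Their only nonzero inner products are
$$
\|h_i\|^2=\|\phi_i\|^2=2,\qquad\|\omega\|^2=\|\omega'\|^2=1,
$$
$$
\langle h_i,h_{i+2}\rangle=\langle\phi_i,h_{i+1}\rangle=-1,\qquad\langle\phi_i,\phi_{i+2}\rangle=-2\theta .
$$
Such vectors exist because this Gram matrix is diagonally dominant, hence positive semidefinite. The choice of $\theta$ ensures that, for every integer $j$,
$$
\Bigl\langle\mu^j\phi_j+\sum_{i=-\infty}^j\mu^i\phi_i,\ \phi_{j+2}\Bigr\rangle=2\mu^j\Bigl(-\theta+\frac{\mu^{-2}-\theta}{1-\mu^{-4}}\Bigr)=0. \tag{B.1}
$$

The construction has a parameter $\xi$ in the cube
$$
K=\{\xi\in\mathbb R^T:\|\xi-\xi^0\|_\infty\le1\},\qquad\xi^0=(0,\,2\theta\mu^2,\,\mu^3,\dots,\mu^T).
$$
Put $\Sigma=\sum_{i=-\infty}^2\mu^i\phi_i$ and $\chi=\xi_1\phi_3+\xi_2\phi_4$. The first eleven rows of $A$ have the following eleven columns:
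$$
\begin{aligned}
a_i^\pm&=h_{i+1}-h_i\pm\tfrac14\phi_i\qquad(i\bmod4),\\
P&\ \text{is not a column, but the auxiliary vector } h_3+\tfrac12h_2+10\omega-\omega'+\eta\chi,\\
Q&=-\tfrac12h_2+\lambda\omega'+\eta(\Sigma-\chi),\\
W&=-(h_0+h_1+h_2+h_3),\\
Z&=11P-Q-W .
\end{aligned}
$$
The scalar $\lambda=2+O(\eta)$ is determined by $\langle P,Q\rangle=-\frac52+\eta\mu$. The column $Z$ makes the average of the eleven columns equal to $P$.

The twelfth row equals $-M-\eta^2$ in column $Q$ and $-M$ elsewhere, for an absolute constant $M$ chosen below.

We *prescribe* column strategies as follows. Let $y_1$ be uniform and let $y_2$ be the pure strategy $Q$. For $3\le t\le T$, let $y_t$ put probability $\frac12(1\pm4\eta\xi_t)$ on $a_t^\pm$. Write $S_2=\{Q\}$ and $S_t=\{a^+_t,a^-_t\}$ for $t\ge3$.

Feed the utilities $Ay_t$ to the row learner to obtain $x_t$. Then feed $-A^\top x_t$ to the column learner to obtain $\hat y_t$. If $\hat y_t=y_t$ for all $t\le T$, then $(x_t,y_t)_{t\le T}$ is the self-play trajectory. We will find $\xi\in K$ with this property.

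### B.2 The row learner

The first eleven coordinates of $Ay_t$ are
$$
f_1=P,\qquad f_2=Q,\qquad f_t=h_{t+1}-h_t+\eta\xi_t\phi_t\quad(t\ge3).
$$
Let $U$ be an absolute bound on the norms of the $f_t$ and of their partial sums, and set $M=72U$. We claim that for $t\ge2$, the vectors $\tilde r^X_t$ and $p^X_t$ have twelfth coordinate zero, and that their first eleven coordinates are, up to multiples of $\mathbf 1$,
$$
\sum_{j<t}f_j\qquad\text{and}\qquad z_t:=\sum_{j<t}f_j+f_{t-1},
$$
respectively.

The first update gives $\tilde r^X_2=(P+\kappa\mathbf 1,0)$ with $\kappa\ge6U$. Hence $\rho^X_t\ge6\sqrt{11}\,U$ for all $t\ge2$. Whenever $\tilde r^X_t$ has the claimed form, this norm bound forces its multiple of $\mathbf 1$ to be at least $5U$. Its first eleven coordinates are then at least $4U$.

Norm preservation gives $|\gamma_t|\le U$, so the prediction step clips only the twelfth coordinate. The update adds $u_t$ to $\tilde r^X_t$ and subtracts a common scalar of size at most $3U$. It too clips only the twelfth coordinate. This proves the claim by induction.

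It also shows that $\|d^X_t\|\le4\sqrt{11}\,U\le\rho^X_t$. Together with (4), this gives
$$
s^X_{t+1}\le7s^X_t,\qquad s^X_t\lesssim\sqrt t\qquad(t\ge2). \tag{B.2}
$$
The columns are orthogonal to $\mathbf 1$. For $t\ge2$, the payoff of $x_t$ against a column $q$ is therefore $\langle z_t,q\rangle/s^X_t$.

The numbers $\langle h_i,h_{i+j+1}-h_{i+j}\rangle$ equal $-2,-1,1,2$ for $j=0,1,2,3$. At $\eta=0$, this gives the following values of $\langle z_t,q\rangle$.

| $t$ | $z_t$ at $\eta=0$ | $q\in S_t\cup S_{t+1}$ | other $a_i^\pm$ | $Q$ | $W$ |
|---|---|---|---|---|---|
| $2$ | $2h_3+h_2+20\omega-2\omega'$ | $-5$ | $\ge-1$ | $-5$ | $-3$ |
| $3$ | $h_3-\frac12h_2+10\omega+3\omega'$ | $-\frac32$ | $\ge-\frac18$ | $\frac{13}2$ | $-\frac12$ |
| $\ge4$ | $2h_t-h_{t-1}+10\omega+\omega'$ | $-3$ | $\ge-\frac14$ | in $[0,3]$ | $-1$ |

In each case $\langle z_t,P\rangle\ge94$, so $\langle z_t,Z\rangle>0$. Thus, at $\eta=0$, the columns in $S_t\cup S_{t+1}$ tie as best responses, at a value we call $\ell_t$. Every other column has value at least $\ell_t+1$.

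For $\eta>0$, the vector $z_t$ changes by $\eta\zeta_t$ plus an $O(\eta)$ multiple of $\omega'$, where
$$
\zeta_2=2\chi,\qquad\zeta_3=2\Sigma-\chi,\qquad\zeta_t=\Sigma+\sum_{j=3}^{t-1}\xi_j\phi_j+\xi_{t-1}\phi_{t-1}\quad(t\ge4).
$$
On $K$ we have $\|\zeta_2\|\lesssim1$ and $\|\zeta_t-2\mu^{t-1}\phi_{t-1}\|\lesssim\mu^{t-2}$ for $t\ge3$, with constants independent of $\mu$. Also $\langle\phi_{t-1},a_t^\pm\rangle=1$ and $\langle\phi_{t-1},a_{t+1}^\pm\rangle=\mp\theta/2$. For large $\mu$, these facts and the choice of $\lambda$ give
$$
\Bigl|\frac{\langle z_t,q\rangle-\ell_t}{2\eta\mu^{t-1}}-\mathbb 1[q\in S_t]\Bigr|\le\frac1{20}\qquad(q\in S_t\cup S_{t+1},\ 2\le t\le T). \tag{B.3}
$$

### B.3 The column learner

Set $\Delta_t=2\eta\mu^{t-1}/s^X_t$. By (B.3), after adding a constant to all coordinates, the column utility in round $t\ge2$ is

- within $\Delta_t/20$ of $\Delta_t$ on $S_{t+1}$;
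- within $\Delta_t/20$ of $0$ on $S_t$;
- at most $-\Delta_t$ elsewhere, for small $\eta$.

We show by induction on $t\ge2$ that $\hat y_t$ has support $S_t$, that $\tilde r^Y_t$ vanishes on $S_{t+1}$, and that $\rho^Y_t\le\Delta_t/20$.

In round one, only the twelfth row distinguishes the columns. So $\tilde r^Y_2$ is supported on $Q$ and has norm $5\eta^2/66$. By (6), $\hat y_2=y_2$, and the base case holds for small $\eta$.

For the inductive step, (2) gives
$$
\tilde r^Y_{t+1}=\bigl[\tilde r^Y_t+u^Y_t-\langle u^Y_t,\hat y_t\rangle\mathbf 1+\delta^Y_t\mathbf 1\bigr]_+,\qquad0\le\delta^Y_t\le\Delta_t/20 .
$$
Its coordinates lie in $[0.9\Delta_t,1.2\Delta_t]$ on $S_{t+1}$, lie in $[0,0.2\Delta_t]$ on $S_t$, and vanish elsewhere. In particular, they vanish on $S_{t+2}$. Using (B.2) and $\mu\ge280$,
$$
0.9\sqrt2\,\Delta_t\le\rho^Y_{t+1}\le1.73\,\Delta_t\le\Delta_{t+1}/20 .
$$

The vector $2\tilde r^Y_{t+1}-\tilde r^Y_t$ has coordinates in $[1.8\Delta_t,2.4\Delta_t]$ on $S_{t+1}$ and at most $0.4\Delta_t$ elsewhere. Norm preservation in (6) therefore forces $0.5\Delta_t<\sigma^Y_t<1.7\Delta_t$. Hence $p^Y_{t+1}$ has support exactly $S_{t+1}$, which completes the induction.

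The two positive coordinates of $p^Y_{t+1}$ differ by twice the corresponding utility difference:
$$
p^Y_{t+1}[a^+_{t+1}]-p^Y_{t+1}[a^-_{t+1}]=-\eta\,\langle\zeta_t,\phi_{t+1}\rangle/s^X_t. \tag{B.4}
$$

### B.4 Choosing the parameter

Define the affine map $G:\mathbb R^T\to\mathbb R^T$ by $G_j(\xi)=\langle\zeta_{j+1},\phi_{j+2}\rangle$. By (B.4), $\hat y_t=y_t$ for all $t\le T$ exactly when
$$
G_j(\xi)=\Psi_j(\xi):=-4s^X_{j+1}s^Y_{j+2}\,\xi_{j+2}\qquad(1\le j\le T-2).
$$
Set $\Psi_{T-1}=\Psi_T=0$. On $K$, both learners have positive norms from round two on, so their updates depend continuously on $\xi$. Hence $\Psi$ is continuous. Since $s^Y_{j+2}\lesssim\Delta_{j+1}$, we have $\|\Psi\|_\infty\le C^T\eta$ on $K$.

The linear part of $G$ is triangular, with bounded entries and diagonal $(4,-2,-4\theta,\dots,-4\theta)$. So $G$ is invertible, and $G^{-1}$ is $C^T$-Lipschitz in the maximum norm. Moreover $G(\xi^0)=0$. Indeed, $G_1=4\xi_1$ and $G_2=2\langle\Sigma,\phi_4\rangle-2\xi_2$, where $\langle\Sigma,\phi_4\rangle=2\theta\mu^2$ by (B.1). For $j\ge3$, the equation $G_j(\xi^0)=0$ is (B.1) itself.

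For large $C_0$, the continuous map $G^{-1}\circ\Psi$ therefore sends $K$ into $K$. Brouwer's theorem gives a fixed point $\xi$. For this $\xi$, the prescribed strategies are the self-play strategies.

### B.5 Regret and gap

The uniform strategy on the first eleven rows earns zero against every column. The strategy $x_1$ earns a negative amount against every column. For $2\le t\le T$ and small $\eta$, the table shows that $x_t$ earns at most $-1/s^X_t$ against $y_t$, and at most $-1/(4s^X_t)$ against $W$. By (B.2),
$$
\operatorname{Reg}_X(T)\ge\sum_{t=2}^T\frac1{s^X_t}\gtrsim\sqrt T,\qquad\operatorname{Gap}(\bar x_T,\bar y_T)\ge\frac1T\sum_{t=2}^T\frac1{4s^X_t}\gtrsim\frac1{\sqrt T}.
$$
Finally, $\beta=5\eta^2/66$ and $\alpha=\Theta(1)$, so $\ln(\alpha/\beta)=\Theta(T)$. Dividing $A$ by $\alpha$ completes the proof. ∎
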